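# Optimal Convergence Rates in the Generalized Quantum Stein's Lemma for Stable Convex Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the generalized quantum Stein's lemma can converge. The null hypothesis is i.i.d., and the alternative is any sequence of convex sets that is stable under tensor products and has finite relative entropy from the null state. (i) At every rate below the regularized relative entropy, the largest optimal Type-I errors on the ranges $2^k\le n<2^{k+1}$ are summable over $k$. (ii) The same holds for the width of the threshold window divided by $n$. Neither statement can be improved: every sequence with this summability property is eventually exceeded in a commuting example of local dimension four. (iii) Under a second moment condition, which is automatic in finite dimension, we study the supremum of those $\theta$ for which a second-order loss $n^\theta$ can persist at all large block lengths. At Type-I error $\varepsilon$ it equals $1-\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$, and the lower bound comes from examples with non-Gaussian stable limit laws. All upper bounds are dimension-free. The results apply in particular when the regularized quantum Hoeffding divergence vanishes below the Stein exponent, which we show can happen even if the alternative contains a full-rank state.

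## I. Introduction

The quantum Stein's lemma identifies the relative entropy as the best decay rate of the Type-II error in a test of $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ [2], [3]. In finite dimension, the speed at which this limit is approached is well understood. Below the relative entropy, the Type-I error decays exponentially, at the rate given by the quantum Hoeffding bound [4]. At a fixed Type-I error, the correction to the leading term is $O(\sqrt n)$ [5], [6].

The generalized quantum Stein's lemma replaces $\sigma^{\otimes n}$ by a set $\mathscr B_n$ of possibly correlated states. It was formulated by Brandão and Plenio [7] and proved by Hayashi and Yamasaki [8] and by Lami [9]. The proof in [8] needs only that the sets are convex, compact and stable under tensor products, and that $\mathscr B_1$ contains a full-rank state. Let $\alpha_{n,r}$ be the smallest Type-I error of a test whose worst-case Type-II error is at most $e^{-nr}$. The direct part of the lemma states that

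$$\alpha_{n,r}\to0\qquad\text{for all } r<D^\infty:=\lim_{n\to\infty}\tfrac1nD(\rho^{\otimes n}\|\mathscr B_n).\tag{1}$$

Gao extended the lemma to von Neumann algebras [10]. Under further assumptions on the sets, it also holds for almost i.i.d. null hypotheses [11], [12]. A remainder $O(n^{2/3}\log n)$ is known for permutation-invariant sets whose polars are stable under tensor products [13]. To our knowledge, no rate of convergence is known under the assumptions of [8] or [10].

Fang and Hayashi [1] proved that, for stable sequences of convex compact sets, the exponent of $\alpha_{n,r}$ is the regularized Hoeffding divergence $H_r^\infty$ (see also [14]). They also found that the regularized Petz Rényi divergence can jump at order one [1, Sec. VII-B]. Their examples have a composite null hypothesis or an infinite relative entropy, so the Stein's lemma of [8] does not cover them. They nevertheless suggest a regime in which (1) holds but $H_r^\infty=0$. This leads to our question:

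*If the Type-I error must vanish but need not do so exponentially, how slowly can it vanish?*

In this work we answer this question and its two counterparts at fixed error. Call $\mathcal O_k=\{n:2^k\le n<2^{k+1}\}$ the $k$-th *octave*. For a nonnegative sequence, put

$$\|x_n\|_{\rm oct}:=\sum_{k\ge0}\ \max_{n\in\mathcal O_k}x_n .$$

This quantity bounds $\sum_nx_n/n$. For nonincreasing sequences, the two are finite together. In the following summary the sets are convex and stable, and $D(\rho\|\mathscr B_1)<\infty$.

*a) Type-I error:* For every $r<D^\infty$ we prove

$$\|\alpha_{n,r}\|_{\rm oct}<\infty .\tag{2}$$

Conversely, every sequence of finite octave sum is eventually a lower bound on $\alpha_{n,r}$ in some example (Theorem 6). Thus the error can stay above $(\log n)^{-1.01}$, but it cannot stay above $(\log n)^{-1}$.

*b) Threshold window:* Let $D_{\rm H}^\varepsilon(n)$ be the hypothesis testing relative entropy between $\rho^{\otimes n}$ and $\mathscr B_n$. For $\varepsilon<1/2$, the width $W_n(\varepsilon)=D_{\rm H}^{1-\varepsilon}(n)-D_{\rm H}^{\varepsilon}(n)$ satisfies

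$$\|W_n(\varepsilon)/n\|_{\rm oct}<\infty ,$$

and this is optimal in the same sense (Theorem 10).

*c) Second-order term:* Assume also a finite second moment. Let $\theta^*(\varepsilon)$ be the supremum of those $\theta$ for which some example has $D_{\rm H}^\varepsilon(n)\le nD^\infty-n^\theta$ for all large $n$. For i.i.d. alternatives and $\varepsilon<1/2$, the corresponding value is $1/2$. In general we obtain

$$\theta^*(\varepsilon)=1-\varepsilon+o(\varepsilon)\qquad(\varepsilon\to0),$$

so the allowed error enters the power of $n$ (Theorem 11).

The proofs draw on several earlier ideas. Mixing a nearly optimal state with one that is hard to test is the key step of [8], and is also used in [10]. We apply it to the log-likelihood ratio of the Nussbaum–Szkoła distributions [15], using Li's test [5] and the quadratic minimization behind Kosaki's formula [16]. The laws of these ratios then behave like the superconvolutive sequences of Kesten [17] and Hammersley [18]. Their second moment argument, which gives summability along a dyadic sequence, is the model for Lemma 7. For random walks, the prototype of (2) is Spitzer's theorem [19]. The first moment case and the window need a different potential, and the sharp constant in $\theta^*$ needs a comparison of many block lengths at once.

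Section II fixes the setting. Section III develops the comparison of log-likelihood ratios and constructs the examples. Sections IV, V and VI prove the three main theorems. Section VII gives applications, and Section VIII lists open questions. Auxiliary facts from probability are collected in the Appendix.

## II. Preliminaries

### A. Notation

The Hilbert space $\mathcal H$ is separable, and $\mathscr D(\mathcal H)$ is its set of density operators. Logarithms are natural, and $x_+=\max\{x,0\}$. For random variables, $\|X\|_2=(\mathbb EX^2)^{1/2}$. We write $X\preceq X'$ if $\Pr\{X\le t\}\ge\Pr\{X'\le t\}$ for all real $t$. The symbol $O_P(\sqrt n)$ denotes a sequence that is tight after division by $\sqrt n$.

Throughout, $\xi$ is a logistic random variable, independent of all others:

$$\Pr\{\xi\le t\}=(1+e^{-t})^{-1}.$$

It is symmetric, with $\mathbb E|\xi|=2\log2$ and $\|\xi\|_2=\pi/\sqrt3<2$.

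### B. Quantum divergences and optimal errors

Fix $\rho\in\mathscr D(\mathcal H)$ and nonempty sets $\mathscr B_n\subseteq\mathscr D(\mathcal H^{\otimes n})$.

**Definition 1** (Log-likelihood ratio [15]). Let $\rho^{\otimes n}=\sum_i\lambda_i|\psi_i\rangle\langle\psi_i|$ and $\sigma=\sum_j\mu_j|\chi_j\rangle\langle\chi_j|$ be states written in orthonormal eigenbases. Draw $(i,j)$ with probability $\lambda_i|\langle\chi_j|\psi_i\rangle|^2$, and set

$$L_\sigma:=\log(\lambda_i/\mu_j)\in(-\infty,\infty],\qquad \tilde L_\sigma:=L_\sigma+\xi .$$

The mean of $L_\sigma$ is the relative entropy $D(\rho^{\otimes n}\|\sigma)$. Since $\mathbb Ee^{-L_\sigma}\le1$, the negative part of $L_\sigma$ has mean at most $1/e$. Hence

$$\mathbb E|L_\sigma|\le D(\rho^{\otimes n}\|\sigma)+1.\tag{3}$$

The variable $L_{\sigma\otimes\tau}$ is distributed as the independent sum of $L_\sigma$ and $L_\tau$. We write $D_n:=\inf_{\sigma\in\mathscr B_n}D(\rho^{\otimes n}\|\sigma)$.

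**Assumption 2.** We use the following conditions.

- (B1) Convexity: every $\mathscr B_n$ is convex.
- (B2) Stability: $\mathscr B_m\otimes\mathscr B_n\subseteq\mathscr B_{m+n}$.
- (B3) Finite relative entropy: $D_1<\infty$.
- (B4) Finite second moment: $\Gamma:=\inf_{\sigma\in\mathscr B_1}\|L_\sigma\|_2<\infty$.

Condition (B4) implies (B3), and the two are equivalent in finite dimension. Under (B2) and (B3), Fekete's lemma gives $D^\infty=\lim_nD_n/n=\inf_nD_n/n$.

For real $a$, define

$$\alpha_n(a):=\min_{0\le M\le I}\Big\{\operatorname{Tr}[\rho^{\otimes n}(I-M)]:\ \sup_{\sigma\in\mathscr B_n}\operatorname{Tr}[\sigma M]\le e^{-a}\Big\},$$

so that $\alpha_{n,r}=\alpha_n(nr)$. The minimum exists because the set of tests is weak\* compact. For a single alternative $\sigma$ we write $\alpha_n(a|\sigma)$. The quantity $D_{\rm H}^\varepsilon(n)$ is minus the logarithm of the smallest worst-case Type-II error at Type-I error at most $\varepsilon$. Thus

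$$\alpha_n(a)\le\varepsilon\iff a\le D_{\rm H}^\varepsilon(n).\tag{4}$$

Under (B1) we have the usual reduction to a single alternative [1], [8], [13]:

$$\alpha_n(a)=\sup_{\sigma\in\mathscr B_n}\alpha_n(a|\sigma).\tag{5}$$

Indeed, the inequality $\ge$ is immediate. For the other one, consider the tests whose Type-I error is at most the right-hand side. They form a convex weak\* compact set, on which $\min_M\operatorname{Tr}[\sigma M]\le e^{-a}$ for every $\sigma\in\mathscr B_n$. Sion's minimax theorem [20] gives one such test that works for all $\sigma$.

## III. Log-Likelihood Ratios for Sets of States

### A. Comparison under mixing

For commuting states, $\tau\ge\sigma/k$ implies $L_\tau\le L_\sigma+\log k$. In general, this survives as a stochastic inequality once logistic noise is added.

**Lemma 3** (Comparison). Let $\sigma,\tau\in\mathscr D(\mathcal H^{\otimes n})$ and $a,t\in\mathbb R$.

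(a) $\alpha_n(a|\sigma)\le\Pr\{L_\sigma<a\}$.

(b) $1-\alpha_n(a|\sigma)\le\Pr\{\tilde L_\sigma>t\}+e^{t-a}$.

(c) If $\tau\ge\sigma/k$, then $\tilde L_\tau\preceq\tilde L_\sigma+\log k$ and $\alpha_n(a|\sigma)\le\Pr\{L_\tau<a+\log k\}$.

*Proof.* Part (a) is due to Li [5]. We recall the argument in a form that covers infinite dimension. Take a finite set $F$ of indices with $\lambda_i>0$, ordered by increasing $\lambda_i$. Let $\Pi_i$ be the spectral projection of $\sigma$ for $[0,e^{-a}\lambda_i]$, and let $M$ project onto the span of $\{\Pi_i\psi_i\}_{i\in F}$.

The projections $\Pi_i$ increase with $i$. The Gram–Schmidt vector produced at step $i$, if there is one, therefore lies in the range of $\Pi_i$. This gives $\operatorname{Tr}[\sigma M]\le e^{-a}\sum_i\lambda_i\le e^{-a}$. Moreover $\|M\psi_i\|\ge\|\Pi_i\psi_i\|$, so

$$\operatorname{Tr}[\rho^{\otimes n}M]\ge\sum_{i\in F}\lambda_i\|\Pi_i\psi_i\|^2 .$$

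The right-hand side tends to $\Pr\{L_\sigma\ge a\}$ as $F$ grows.

For the other parts, put $c_{ji}=\langle\chi_j|\psi_i\rangle$. With Hilbert–Schmidt norms, and with $X$ ranging over bounded operators,

$$\Pr\{\tilde L_\sigma\le t\}=\sum_{i,j:\,\lambda_i>0}\frac{\lambda_i\,e^t\mu_j}{\lambda_i+e^t\mu_j}|c_{ji}|^2=\inf_X\Big\{\|(I-X)(\rho^{\otimes n})^{1/2}\|_{\rm HS}^2+e^t\|\sigma^{1/2}X\|_{\rm HS}^2\Big\}.\tag{6}$$

The first equality follows from the law of $\xi$. For the second, the objective equals $\sum_{i,j}(\lambda_i|c_{ji}-x_{ji}|^2+e^t\mu_j|x_{ji}|^2)$, where $x_{ji}=\langle\chi_j|X|\psi_i\rangle$. Minimizing each term gives the middle expression. This value is approached by taking the optimal entries on a large finite set and zero elsewhere.

Taking $X$ in (6) to be an optimal test proves (b), because $M^2\le M$ and $(I-M)^2\le I-M$. The infimum in (6) is monotone in the operator $e^t\sigma$, which proves the first claim of (c). Finally, $\operatorname{Tr}[\tau M]\le e^{-a}/k$ implies $\operatorname{Tr}[\sigma M]\le e^{-a}$. Hence $\alpha_n(a|\sigma)\le\alpha_n(a+\log k|\tau)$, and (a) gives the second claim. ∎

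By (b), $D_{\rm H}^\varepsilon(n)$ is finite for $\varepsilon<1$ under (B2) and (B3).

### B. A family of examples

All our lower bounds come from one construction. It realizes a random walk with downward jumps, truncated at zero, as a worst-case log-likelihood ratio.

Let $\mathcal H=\mathbb C^4$ have a basis labelled $0,1,\#,\bot$, and let $\rho$ be uniform on $\mathcal X=\{0,1,\#\}$. The *complete words* of $x\in\mathcal X^n$ are the binary strings, possibly empty, between consecutive occurrences of $\#$. In an infinite uniformly random string, the complete words $u_1,u_2,\dots$ are i.i.d., and a word $u$ has probability $3^{-|u|-1}$.

**Definition 4** (Word model). Let $\phi$ map binary words to $[0,\infty)$, with $\bar\phi:=\mathbb E\phi(u_1)\le1$. For $x\in\mathcal X^n$ put

$$\Lambda(x):=\Big(n-\sum_u\phi(u)\Big)_+,$$

where the sum runs over the complete words of $x$, with multiplicity. Let $\mathscr B_n$ consist of the diagonal states $\sigma$ with $\sigma(x)\le3^{-n}e^{-\Lambda(x)}$ for all $x\in\mathcal X^n$. We write $\Lambda_n$ for the value of $\Lambda$ on the first $n$ letters of the random string.

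**Lemma 5.** A word model satisfies (B1)–(B4). Its sets are compact, and $\mathscr B_1$ contains a full-rank state. Moreover $D^\infty=1-\bar\phi/3\ge2/3$, and

$$\Pr\{\Lambda_n\le t\}-e^{t-a}\le\alpha_n(a)\le\Pr\{\Lambda_n<a\}\qquad(a,t\in\mathbb R),\tag{7}$$

$$\Lambda_n=nD^\infty-\sum_{i\le n/3}\big(\phi(u_i)-\bar\phi\big)+O_P(\sqrt n).\tag{8}$$

*Proof.* Concatenation preserves complete words, so $\Lambda(xy)\le\Lambda(x)+\Lambda(y)$. This gives (B2). Convexity and compactness are clear. Let $\sigma_n^*\in\mathscr B_n$ saturate every constraint and put its remaining mass on $\bot^n$. Then $L_{\sigma_n^*}$ is distributed as $\Lambda_n$, and $D_n=\mathbb E\Lambda_n$. Since $\Lambda_1=1$, the state $\sigma_1^*$ has full rank and (B4) holds.

The test $\{x\in\mathcal X^n:\Lambda(x)\ge a\}$ gives the upper bound in (7). The lower bound holds because $\rho^{\otimes n}(x)\le e^t\sigma_n^*(x)$ whenever $\Lambda(x)\le t$.

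The number $\nu_n$ of complete words among the first $n$ letters is distributed as $(\mathrm{Bin}(n,1/3)-1)_+$. By the law of large numbers, $\Lambda_n/n\to1-\bar\phi/3$ almost surely, and bounded convergence gives the value of $D^\infty$. In particular, the truncation at zero is inactive with probability tending to one. Finally, $\nu_n=n/3+O_P(\sqrt n)$, and for each fixed $C$ the sum of $\phi(u_i)$ over $|i-n/3|\le C\sqrt n$ has mean $O(\sqrt n)$. This proves (8). ∎

To choose $\phi$, order the words by length and then lexicographically. Let $T(u)$ be the probability that $u_1$ equals $u$ or comes after it. Then $T(u)\ge(2/3)^{|u|+1}$, so the next value of $T$ is at least $(1-2^{-|u|-1})T(u)$. The random variable $T=T(u_1)$ is therefore almost uniform:

$$\tfrac t2\le\Pr\{T\le t\}\le t\quad(0<t\le1),\qquad \Pr\{T\le t\}\sim t\quad(t\to0).\tag{9}$$

## IV. Decay of the Type-I Error

**Theorem 6** (Optimal decay below the Stein exponent).

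1. Under (B1)–(B3), $\|\alpha_{n,r}\|_{\rm oct}<\infty$ for every $r<D^\infty$. If (B4) also holds and $0\le r<D^\infty$, then

$$\|\alpha_{n,r}\|_{\rm oct}\le30\log\frac{\Gamma+9}{D^\infty-r}.\tag{10}$$

2. For every nonnegative sequence with $\|x_n\|_{\rm oct}<\infty$, there is a word model such that, for each $r>0$, $\alpha_{n,r}\ge x_n$ for all large $n$.

### A. Proof of the upper bound with a second moment

Assume (B1), (B2) and (B4). Fix $0\le r<D^\infty$, put $\delta=D^\infty-r$, and define

$$Q_n:=\inf_{\sigma\in\mathscr B_n}\|(L_\sigma-nr)_+\|_2 .$$

Stability and Minkowski's inequality make $Q_n$ subadditive. Since also $Q_n\ge D_n-nr$,

$$n\delta\le Q_n\le n\Gamma .\tag{11}$$

A large Type-I error forces the subadditivity to be strict.

**Lemma 7** (Doubling). The subadditive sequence $\hat Q_n:=Q_n+9$ satisfies $\hat Q_{2n}\le2(1-\alpha_{n,r}/4)\,\hat Q_n$.

*Proof.* Take any $\sigma\in\mathscr B_n$ and put $\varepsilon=\alpha_n(nr|\sigma)$. Choose $\sigma_0\in\mathscr B_n$ with $\|(L_{\sigma_0}-nr)_+\|_2+\|\xi\|_2\le Q_n+2$. Let $\tau=(\sigma_0+\sigma)/2$ and $Y=(L_\tau-nr-\log2)_+$. Lemma 3(c) gives $\Pr\{Y=0\}\ge\varepsilon$. Jensen's inequality and Lemma 3(c) give

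$$\|Y\|_2\le\|(\tilde L_\tau-nr-\log2)_+\|_2\le\|(\tilde L_{\sigma_0}-nr)_+\|_2\le Q_n+2 .$$

By the Cauchy–Schwarz inequality, $(\mathbb EY)^2\le(1-\varepsilon)\mathbb EY^2$. For an independent copy $Y'$, it follows that $\mathbb E(Y+Y')^2\le(4-2\varepsilon)\mathbb EY^2$. Using $\tau\otimes\tau\in\mathscr B_{2n}$, we get

$$Q_{2n}\le2(1-\varepsilon/4)(Q_n+2)+2\log2 .$$

Since $9+2\log2\le14(1-\varepsilon/4)$, this implies $\hat Q_{2n}\le2(1-\varepsilon/4)\hat Q_n$. Now optimize over $\sigma$ and use (5). ∎

Put $\Psi_k=\sup_{N\ge2^k}\hat Q_N/N$, so that $\delta\le\Psi_k\le\Gamma+9$. Let $n\in\mathcal O_k$ and $N\ge2^{k+3}$. Write $N=2jn+s$ with $n\le s<3n$. Then $j\ge1$ and $2jn\ge2N/5$, so

$$\hat Q_N\le j\hat Q_{2n}+\hat Q_s\le\Psi_k\big(N-2jn\,\alpha_{n,r}/4\big)\le N\Psi_k\,e^{-\alpha_{n,r}/10}.$$

Hence $\max_{n\in\mathcal O_k}\alpha_{n,r}\le10\log(\Psi_k/\Psi_{k+3})$. Summing over $k$ proves (10).

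### B. Proof of the upper bound in general

Assume only (B1)–(B3). For $w>0$, let $h_w$ be the Huber function [21], equal to $x^2/(2w)$ for $|x|\le w$ and to $|x|-w/2$ otherwise. For integrable $X$, define

$$R_w(X):=\mathbb EX+\min_{c\in\mathbb R}\mathbb Eh_w(X-c).$$

This is an optimized certainty equivalent in the sense of [22]. Its properties are proved in Lemma 16. Put

$$\Phi_n(w):=\inf R_w(L_\sigma),\qquad p_n(w):=\frac8w\big(\Phi_n(w)-\Phi_n(2w)+3\big),$$

where the infimum runs over the $\sigma\in\mathscr B_n$ of finite relative entropy. By Lemma 16 and (3), $\Phi_n(w)$ is subadditive in $n$, decreases to $D_n$ as $w\to\infty$, and is at most $n(2D_1+1)$.

The next lemma shows that $p_n(w)$ controls the error trade-off at resolution $w$. The one after it shows that $p_n(w)$ cannot be large on many scales.

**Lemma 8** (Fixed block length). If $\alpha_n(a)>p_n(w)$, then

$$1-\alpha_n(a+4w)\le p_n(w)\qquad\text{and}\qquad a>2D_n-\Phi_n(w)-2w-4 .$$

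*Proof.* Write $p=p_n(w)$. By (5), some $\sigma\in\mathscr B_n$ has $\alpha_n(a|\sigma)>p$. Choose $\sigma_0\in\mathscr B_n$ with $R_w(L_{\sigma_0})+3\log2\le\Phi_n(w)+3$. Let $\tau=(\sigma_0+\sigma)/2$ and $X=\tilde L_\tau$.

Lemma 3(c) gives $X\preceq\tilde L_{\sigma_0}+\log2$, so $X$ and $L_\tau$ are integrable. Lemma 16(a),(b) then gives

$$R_w(X)\le\Phi_n(w)+3,\qquad R_{2w}(X)\ge R_{2w}(L_\tau)\ge\Phi_n(2w).$$

Also $\mathbb EX\ge D_n$. Let $c$ attain the minimum in $R_w(X)$. By Lemma 16(d),

$$\Pr\{|X-c|\ge w\}\le p/2,\qquad c\ge2D_n-\Phi_n(w)-3-w/2.\tag{12}$$

On the other hand, the symmetry of $\xi$ and Lemma 3(c) give

$$\Pr\{X<a+\log2\}\ge\tfrac12\Pr\{L_\tau<a+\log2\}>p/2 .$$

Therefore $c-w<a+\log2$. Together with (12), this proves the second claim. For the first, apply Lemma 3(b) to $\tau$ with $t=c+w$:

$$1-\alpha_n(a+4w)\le p/2+2e^{-2w}\le p/2+1/w\le p .\qquad∎$$

**Lemma 9** (Summation over scales). Let $(n_j,w_j)$ be a finite or infinite sequence with $n_{j+1}\ge2n_j$ and $w_{j+1}\ge2w_j>0$. Then

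$$\sum_j\frac{w_j}{n_j}\,p_{n_j}(w_j)\le48(D_1+2).$$

*Proof.* Let $\Omega_n(w)=\sup_{N\ge n}\Phi_N(w)/N$. This function is nonincreasing in both arguments and takes values in $[0,2D_1+1]$. Given $N\ge2n$, write $N=ln+s$ with $n\le s<2n$. Then $l\ge N/(3n)$ and

$$\Phi_N(2w)\le l\,\Phi_n(2w)+\Phi_s(w)\le N\Omega_n(w)-l\big(\Phi_n(w)-\Phi_n(2w)\big).$$

Consequently,

$$\frac{\Phi_n(w)-\Phi_n(2w)}n\le3\big(\Omega_n(w)-\Omega_{2n}(2w)\big).$$

Since $\Omega_{2n_j}(2w_j)\ge\Omega_{n_{j+1}}(w_{j+1})$, the right-hand sides sum to at most $3(2D_1+1)$ along the sequence. Also $\sum_j1/n_j\le2$. The sum in the lemma is thus at most $8(6D_1+9)$. ∎

Now let $\delta=D^\infty-r>0$. For any fixed $w$ and $m$, monotonicity and Fekete's lemma give $\limsup_n\Phi_n(n\delta/4)/n\le\Phi_m(w)/m$. Letting $w\to\infty$ and then $m\to\infty$ shows that $\Phi_n(n\delta/4)\le nD^\infty+o(n)$. For large $n$, therefore,

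$$2D_n-\Phi_n(n\delta/4)-n\delta/2-4\ge nr .$$

Lemma 8 then forces $\alpha_{n,r}\le p_n(n\delta/4)$.

Let $n_k$ maximize $\alpha_{n,r}$ on $\mathcal O_k$. Since $n_{k+2}\ge2n_k$, Lemma 9 applies separately to the even and the odd $k$, with $w_k=n_k\delta/4$. This gives $\sum_k\alpha_{n_k,r}<\infty$.

### C. Proof of the lower bound

Put $\varepsilon_k=2^{-k}+\max_{n\in\mathcal O_k}x_n$, and choose $k_0\ge2$ with $\sum_{k\ge k_0}\varepsilon_k\le1/128$. Consider the word model with

$$\phi=\sum_{k\ge k_0}2^{k+1}\,\mathbf 1\{T\le64\,\varepsilon_k2^{-k}\}.$$

The sum is finite on each word, and $\bar\phi\le1$ by (9).

Let $n\in\mathcal O_k$ with $k\ge k_0$. A single complete word with $T\le64\varepsilon_k2^{-k}$ forces $\Lambda_n=0$. By (9), such a word occurs among $u_1,\dots,u_{2^{k-2}}$ with probability at least $1-e^{-8\varepsilon_k}\ge4\varepsilon_k$. The probability that $\nu_n<n/4$ is exponentially small, while $\varepsilon_k\ge1/n$. Hence, for large $n$,

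$$\Pr\{\Lambda_n=0\}\ge2\varepsilon_k\ge2/n .\tag{13}$$

By (7), $\alpha_{n,r}\ge2\varepsilon_k-e^{-nr}\ge\varepsilon_k\ge x_n$ for large $n$. This completes the proof of Theorem 6. ∎

## V. Width of the Threshold Window

Recall that $W_n(\varepsilon)=D_{\rm H}^{1-\varepsilon}(n)-D_{\rm H}^\varepsilon(n)$. The generalized Stein's lemma gives $W_n(\varepsilon)=o(n)$.

**Theorem 10** (Optimal width).

1. Under (B1)–(B3), for every $\varepsilon\in(0,1/2)$,

$$\big\|W_n(\varepsilon)/n\big\|_{\rm oct}\le1440\,(D_1+2)/\varepsilon .$$

2. For every nonnegative sequence with $\|x_n\|_{\rm oct}<\infty$, there is a word model such that, for each $\varepsilon\in(0,1/2)$, $W_n(\varepsilon)\ge nx_n$ for all large $n$.

### A. Proof of the upper bound

Suppose that $w:=W_n(\varepsilon)/5>0$, and put $a=D_{\rm H}^\varepsilon(n)+w$. By (4), $\alpha_n(a)>\varepsilon$ and $1-\alpha_n(a+4w)\ge\varepsilon$. Lemma 8 therefore gives

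$$p_n(w)\ge\varepsilon .\tag{14}$$

Choose a maximizer of $W_n(\varepsilon)/n$ in each octave of one parity. List these as $n_1<n_2<\cdots$, so that $n_{j+1}\ge2n_j$, and put $w_j=W_{n_j}(\varepsilon)/5$.

The widths need not increase, so we pass to a subsequence. Mark the first index with $w_j>0$, if there is one. After marking $i$, mark the first later index $j$ with $w_j\ge2w_i$. By Lemma 9 and (14), the sum of $w_i/n_i$ over the marked indices is at most $48(D_1+2)/\varepsilon$.

If $j$ is unmarked and $i$ is the last marked index before it, then $w_j/n_j\le2^{1-(j-i)}w_i/n_i$. The sum over all indices is thus at most three times the sum over the marked ones. Multiplying by five and adding the two parities proves part 1.

### B. Proof of the lower bound

Put $t_k=2^{-k/3}+\max_{n\in\mathcal O_k}x_n$. Since $\sum_kt_k<\infty$, there are positive numbers $b_k\to\infty$ with $\sum_kb_kt_k<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}b_kt_k\le1/8$. Then $b_k2^{-k}\le1/8$ for $k\ge k_0$. Take

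$$\phi=\sum_{k\ge k_0}2^{k+3}t_k\,\mathbf 1\{T\le b_k2^{-k}\}.$$

By (9), $\bar\phi\le1$ and $\Pr\{\phi=0\}\ge7/8$.

Let $n\in\mathcal O_k$ with $k\ge k_0$, and put $w=2^{k+2}t_k\ge2nt_k$. A closed interval of length $w$ misses either $\{0\}$ or $[2w,\infty)$. It therefore contains $\phi(u_1)$ with probability at most $1-b_k2^{-k-1}$. By Lemma 17, it contains $\sum_{i\le n/3}\phi(u_i)$ with probability $O(b_k^{-1/2})$, uniformly in its position.

Since $\sqrt n=o(nt_k)$, equations (7) and (8) give

$$\alpha_n(a+nt_k)-\alpha_n(a)\le\Pr\{a-\sqrt n<\Lambda_n<a+nt_k\}+e^{-\sqrt n}\longrightarrow0,$$

uniformly in $a$. Take $a=D_{\rm H}^\varepsilon(n)$. Then $\alpha_n(a+nt_k)\le\varepsilon+o(1)\le1-\varepsilon$ for large $n$. By (4), $W_n(\varepsilon)\ge nt_k\ge nx_n$. ∎

## VI. The Second-Order Term

Call $\theta\in(0,1)$ a *loss exponent at error $\varepsilon$* for $(\rho,\mathscr B)$ if

$$D_{\rm H}^\varepsilon(n)\le nD^\infty-n^\theta\qquad\text{for all large }n.$$

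Let $\theta^*(\varepsilon)$ be the supremum of the loss exponents over all pairs satisfying (B1), (B2) and (B4). Remark 13 explains why the loss is required at all large block lengths.

**Theorem 11** (Worst-case second-order term).

1. Let either $\gamma=1/3$ and $\varepsilon\in(0,1)$, or $\gamma\in(0,1)$ and $0<\varepsilon<\varepsilon_0(\gamma)$, for a suitable $\varepsilon_0(\gamma)>0$. Assume (B1), (B2) and (B4). There is a constant $C$, depending only on $\gamma,\varepsilon,\Gamma$, such that for every $N\ge1$ and $0<\delta\le D^\infty$,

$$\alpha_{n,D^\infty-\delta}\le\varepsilon\qquad\text{for some }n\in\big[N,\ CN\delta^{-1/(\gamma\varepsilon)}\big].\tag{15}$$

2. For every $\theta\in(1/2,1)$ there is a word model such that, for all $\varepsilon\in(0,1)$,

$$D_{\rm H}^\varepsilon(n)=nD^\infty+n^\theta F_\theta^{-1}(\varepsilon)+o(n^\theta).\tag{16}$$

Here $F_\theta$ is the distribution function of a stable law of index $1/\theta$, and $F_\theta(0)=1-\theta$.

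Consequently, $1-\varepsilon\le\theta^*(\varepsilon)\le1-\varepsilon/3$ for $0<\varepsilon<1/2$, and

$$\lim_{\varepsilon\to0}\frac{1-\theta^*(\varepsilon)}\varepsilon=1 .$$

### A. Proof of the upper bound

We use $Q_n$ from Section IV-A, with $r=D^\infty-\delta$. Call $n$ *bad* if $\alpha_{n,r}>\varepsilon$.

For bad $n$, Lemma 7 gives $\hat Q_{2n}\le2^{1-\varepsilon/3}\hat Q_n$. If $N,2N,\dots,2^{j-1}N$ are all bad, then (11) yields $2^{j\varepsilon/3}\le(\Gamma+9)/\delta$. This proves (15) for $\gamma=1/3$, with $C=(\Gamma+9)^{3/\varepsilon}$.

To bring $\gamma$ close to one, we use many block lengths together. A block of length $Kn$ contains about $K/z$ blocks of length $zn$, and a failure in any one of them removes a fraction $z/K$ of the log-likelihood ratio above the threshold. Summing over $z$ will produce a factor $\log K$.

**Lemma 12** (Contraction over many scales). For every $\gamma\in(0,1)$ there are an integer $K\ge2$ and $\varepsilon_0\in(0,1)$ with the following property. If $0<\varepsilon<\varepsilon_0$, if $Q_n\ge\varepsilon^{-2}$, and if $n,2n,\dots,Kn$ are all bad, then

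$$Q_{Kn}\le K^{1-\gamma\varepsilon}Q_n .$$

*Proof.* Consider the number

$$A_K:=2\Big(K-\frac K{\log K}-1\Big)\sum_{\log K\le y\le K/\log K}\Big(\frac K{y+3}-1-\frac{16K\log K}{y^2}\Big),$$

where $y$ runs over integers. As $K\to\infty$, $A_K=(2-o(1))K^2\log K$. Fix $\gamma'\in(\gamma,1)$ and then $K\ge10$ with $A_K\ge2\gamma'K^2\log K$. Implied constants below depend only on $K$. We take $\varepsilon$ small in terms of $K,\gamma,\gamma'$.

Let $\sigma_0\in\mathscr B_n$ be any state with $q:=\|(L_{\sigma_0}-nr)_+\|_2<\infty$. Then $q\ge\varepsilon^{-2}\ge2K$. It suffices to show that $Q_{Kn}\le K^{1-\gamma\varepsilon}q$.

Let $S_j$ be the sum of $j$ independent copies of $Y=(L_{\sigma_0}-nr)_+/q$, and let $v=\operatorname{Var}Y$. We have $\mathbb EY^2=1$ and $\mathbb ES_K^2=K^2-K(K-1)v$. If $v\ge4\varepsilon\log K$, then $\mathbb ES_K^2\le K^{2-2\varepsilon}$, and the state $\sigma_0^{\otimes K}$ proves the claim.

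We may thus assume that $v<4\varepsilon\log K$. Then $\mathbb ES_K=K\sqrt{1-v}\ge K-1$, and Chebyshev's inequality gives

$$\Pr\{S_K\le K-y\}\le16\,\varepsilon K\log K/y^2\qquad(y\ge2).\tag{17}$$

*Step 1: one block of length $zn$.* Let $1\le z\le K$. By (5), some $\sigma\in\mathscr B_{zn}$ has $\alpha_{zn}(znr|\sigma)>\varepsilon$. Put $\tau_z=(\sigma_0^{\otimes z}+\sigma)/2$ and $V=(L_{\tau_z}-znr)/q$. Lemma 3(c) gives

$$\Pr\{V\le1/K\}\ge\varepsilon .$$

Let $b=\Pr\{V\le z+1/K\}$. Since $\Pr\{L_{\tau_z}>t\}\le2\Pr\{\tilde L_{\tau_z}>t\}$, Lemma 3(c) also gives

$$1-b\le2\Pr\Big\{S_z+\frac\xi q>z+\frac1{2K}\Big\}\le8K^2\Big(Kv+\frac4{q^2}\Big)=O(\varepsilon).$$

*Step 2: filling a block of length $Kn$.* Let $j=\lfloor K/z\rfloor$, and set

$$\omega_z=\tau_z^{\otimes j}\otimes\sigma_0^{\otimes(K-jz)}\in\mathscr B_{Kn},\qquad U_z=(\tilde L_{\omega_z}-Knr)/q .$$

Then $U_z\preceq V_1+\dots+V_j+S_{K-jz}+\xi/q$, where the summands are independent and the $V_i$ are copies of $V$.

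Consider the event that all $V_i\le z+1/K$ and at least one $V_i\le1/K$. Its probability is at least $b^j-(b-\varepsilon)^j=j\varepsilon-O(\varepsilon^2)$. Independently, $S_{K-jz}+\xi/q\le K-jz+1$ with probability $1-O(\varepsilon)$, by Chebyshev's inequality. When both events occur, the sum is at most $K-z+2$. Hence

$$\Pr\{U_z\le K-z+2\}\ge\varepsilon\,(K/z-1)-O(\varepsilon^2).\tag{18}$$

*Step 3: mixing over $z$.* Define

$$\omega=\frac1{K+1}\Big(\sigma_0^{\otimes K}+\sum_{z=1}^K\omega_z\Big)\in\mathscr B_{Kn},\qquad Z=\frac{\tilde L_\omega-Knr-\log(K+1)}q .$$

By Lemma 3(c), $Z\preceq U_z$ for every $z$, and $Z\preceq S:=S_K+|\xi|/q$. In particular,

$$G(t):=\Pr\{Z\le t\}-\Pr\{S\le t\}\ge0\qquad\text{for all }t.$$

Let $y$ be an integer in the range of the sum defining $A_K$, and let $K-y-1\le t\le K-y$. Using (17), and (18) with $z=y+3$, we obtain

$$G(t)\ge\varepsilon\Big(\frac K{y+3}-1-\frac{16K\log K}{y^2}\Big)-O(\varepsilon^2).$$

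On these intervals $t\ge K-K/\log K-1$. Since $G\ge0$ everywhere,

$$\mathbb ES^2-\mathbb EZ_+^2=\int_0^\infty2t\,G(t)\,dt\ge\varepsilon A_K-O(\varepsilon^2).$$

As $\|S\|_2\le K+2\varepsilon^2$, it follows that $\|Z_+\|_2\le K(1-\gamma'\varepsilon\log K)+O(\varepsilon^2)$. Jensen's inequality removes the noise $\xi$ and gives

$$\frac{Q_{Kn}}q\le\|Z_+\|_2+\frac{\log(K+1)}q\le K(1-\gamma'\varepsilon\log K)+O(\varepsilon^2)\le K^{1-\gamma\varepsilon}$$

for small $\varepsilon$. ∎

Put $\bar Q_n=\max\{Q_n,K\varepsilon^{-2}\}$. If all lengths in $[n,Kn]$ are bad, then $\bar Q_{Kn}\le K^{1-\gamma\varepsilon}\bar Q_n$. This follows from Lemma 12 when $Q_n\ge\varepsilon^{-2}$, and from $Q_{Kn}\le KQ_n$ otherwise. If all lengths in $[N,K^jN]$ are bad, then (11) gives

$$K^{j\gamma\varepsilon}\le(\Gamma+K\varepsilon^{-2})/\delta .$$

This proves (15) with $C=K(\Gamma+K\varepsilon^{-2})^{1/(\gamma\varepsilon)}$.

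Finally, suppose that $\theta$ is a loss exponent, with the loss holding for $n\ge N$. Since $D_{\rm H}^\varepsilon(n)\ge0$, we have $D^\infty>0$. For large $N'$, take $\delta=\frac12(N')^{\theta-1}$. By (4), every $n\in[N,N']$ is bad. Thus (15) implies

$$N'\le CN\big(2(N')^{1-\theta}\big)^{1/(\gamma\varepsilon)}.$$

Letting $N'\to\infty$ gives $\theta\le1-\gamma\varepsilon$, and so $\theta^*(\varepsilon)\le1-\gamma\varepsilon$.

### B. Proof of the lower bound

Take $\phi=(1-\theta)T^{-\theta}$. By (9), $\bar\phi\le1$, and $\Pr\{\phi>y\}\sim cy^{-1/\theta}$ for some $c>0$. By (8) and Lemma 18,

$$n^{-\theta}(\Lambda_n-nD^\infty)\longrightarrow-3^{-\theta}\zeta\qquad\text{in distribution.}$$

The distribution function $F_\theta$ of the limit is continuous and strictly increasing, and $F_\theta(0)=\Pr\{\zeta\ge0\}=1-\theta$. Using (7) with $t=a-\sqrt n$, we get $\alpha_n(nD^\infty+xn^\theta)\to F_\theta(x)$ for every real $x$. By (4), this proves (16).

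If $1/2<\theta<1-\varepsilon$, then $F_\theta^{-1}(\varepsilon)<0$, so every exponent in $(0,\theta)$ is a loss exponent. Hence $\theta^*(\varepsilon)\ge1-\varepsilon$ for $\varepsilon<1/2$. Together with the upper bound for every $\gamma<1$, this completes the proof of Theorem 11. ∎

**Remark 13** (Sparse block lengths). Along a subsequence, the loss can exceed any given nonnegative $g(n)=o(n)$. For $j\ge3$, choose increasing integers $n_j$ so large that $w_j:=n_j/j!$ satisfies

$$g(n_j)+\sqrt{n_j}\Big(1+\sum_{3\le i<j}w_i\Big)\le w_j/j .$$

Take $\phi=\sum_{j\ge3}w_j\mathbf 1\{T\le3/n_j\}$, for which $\bar\phi\le1$. Consider the centered sum in (8) at $n=n_j$. The terms of $\phi$ with index below $j$ contribute $o(w_j)$ in $L^2$, and those with index above $j$ contribute $o(w_j)$ in $L^1$. By (9), $(n_jD^\infty-\Lambda_{n_j})/w_j$ therefore converges in distribution to $P-1$, where $P$ is Poisson with mean one. Since $\Pr\{P\ge2\}>1/4$, equations (4) and (7) give

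$$D_{\rm H}^\varepsilon(n_j)\le n_jD^\infty-w_j/2\le n_jD^\infty-g(n_j)$$

for $\varepsilon\le1/4$ and all large $j$.

## VII. Applications

### A. Discontinuity of the regularized Petz Rényi divergence

Recall that $D_{{\rm P},s}(\rho\|\sigma)=\frac1{s-1}\log\operatorname{Tr}[\rho^s\sigma^{1-s}]$. Let $D_{{\rm P},s}^\infty$ denote its regularized minimum over the sets $\mathscr B_n$. In [1], continuity at $s=1$ is used to recover Stein's lemma from the Hoeffding bound. The following shows that the assumptions of [8] do not imply this continuity.

**Corollary 14.** There are a state on $\mathbb C^4$ and a stable sequence of convex compact sets, with a full-rank state in $\mathscr B_1$, such that $D^\infty\ge2/3$ and

$$D_{{\rm P},s}^\infty=0\quad(0<s<1),\qquad H_r^\infty=0\quad(0<r<D^\infty).$$

*Proof.* Take any model from Section IV-C. By (13), for large $n$,

$$\operatorname{Tr}[(\rho^{\otimes n})^s(\sigma_n^*)^{1-s}]=\mathbb Ee^{-(1-s)\Lambda_n}\ge2/n .$$

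This gives the first identity. We also showed that $\alpha_{n,r}\ge1/n$ for large $n$. The Hoeffding bound of [1] states that $-\frac1n\log\alpha_{n,r}\to H_r^\infty$ for $0<r<D^\infty$, provided the sets are finite-dimensional, convex, compact and stable, and some state of $\mathscr B_1$ is not orthogonal to $\rho$. This gives the second identity. ∎

### B. Sample sizes in quantum resource detection

**Corollary 15.** Suppose that $\dim\mathcal H=d<\infty$, that the sets $\mathscr B_n$ of free states satisfy (B1) and (B2), and that $I/d\in\mathscr B_1$. Let $0<\delta\le D^\infty$ and $0<\varepsilon<1$. Then at most

$$\frac{30}\varepsilon\log\frac{\log d+10}\delta$$

octaves contain a block length with $\alpha_{n,D^\infty-\delta}>\varepsilon$. Moreover, some $n\le\big((\log d+10)/\delta\big)^{3/\varepsilon}$ has $\alpha_{n,D^\infty-\delta}\le\varepsilon$.

*Proof.* The variable $L=L_{I/d}$ is at most $\log d$. The square of its negative part is at most $e^{-L}$, whose mean is at most one. Hence $\Gamma\le\log d+1$. Now apply (10), and (15) with $\gamma=1/3$ and $C=(\Gamma+9)^{3/\varepsilon}$. ∎

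This covers, for example, separable states, PPT states and mixtures of stabilizer states. It needs no information on how fast $D_n/n$ converges. Conversely, for $\varepsilon<\varepsilon'<1/2$, Theorem 11 gives a word model with loss exponent $1-\varepsilon'$. In that model there is an $N_0$, independent of $\delta$, such that $\alpha_{n,D^\infty-\delta}>\varepsilon$ whenever $N_0\le n<\delta^{-1/\varepsilon'}$. The logarithmic dependence on $\delta$ in (10) is therefore necessary, and the power of $\delta$ in (15) is asymptotically optimal as $\varepsilon\to0$.

## VIII. Discussion

For an i.i.d. null hypothesis, we have found the rates of convergence that follow from convexity, stability and finite relative entropy. A sequence can be an eventual lower bound on the Type-I error below $D^\infty$, or on the normalized width of the threshold, exactly when its octave sum is finite. With a second moment, the worst persistent second-order loss has exponent $1-\varepsilon+o(\varepsilon)$. The matching examples commute, so neither noncommutativity nor infinite dimension worsens these laws.

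Two questions remain. First, we have determined $\theta^*(\varepsilon)$ only to first order at $\varepsilon=0$, and its value at a fixed error is open. Second, our examples are not constructed to be permutation invariant or closed under partial traces. The upper bounds apply to families with these properties, but we do not claim that they are optimal there. It would be interesting to identify the weakest additional assumption that upgrades summability to exponential decay.

## Appendix: Useful Lemmas

**Lemma 16** (Properties of $R_w$). Let $X,X'$ be integrable and let $w>0$.

(a) If $X\preceq X'+t$ for a constant $t$, then $R_w(X)\le R_w(X')+t$.

(b) If $X$ and $X'$ are independent, then $R_w(X+X')\le R_w(X)+R_w(X')$. Moreover, $R_w(X)\le R_w(X+\xi)\le R_w(X)+2\log2$.

(c) $R_w(X)\le\mathbb EX+\mathbb E|X|$, and $R_w(X)$ decreases to $\mathbb EX$ as $w\to\infty$.

(d) If $c$ attains the minimum in $R_w(X)$, then

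$$\Pr\{|X-c|\ge w\}\le\frac4w\big(R_w(X)-R_{2w}(X)\big),\qquad c\ge2\mathbb EX-R_w(X)-\frac w2 .$$

*Proof.* The minimum over $c$ exists by continuity and coercivity. Part (a) holds because $x\mapsto x+h_w(x-c)$ is nondecreasing and $R_w(X'+t)=R_w(X')+t$.

For (b), use the identity $h_w(x)=\min_y\{y^2/(2w)+|x-y|\}$. Let $c$ be optimal for $X$, and write $X-c=A+B$, where $A$ is $X-c$ clipped to $[-w,w]$. Then $\mathbb Eh_w(X-c)=\mathbb EA^2/(2w)+\mathbb E|B|$. Decompose $X'-c'=A'+B'$ in the same way. With $c''=c+c'+\mathbb E(A+A')$, we have

$$\mathbb Eh_w(X+X'-c'')\le\frac{\operatorname{Var}(A+A')}{2w}+\mathbb E|B|+\mathbb E|B'| .$$

Independence gives $\operatorname{Var}(A+A')\le\mathbb EA^2+\mathbb EA'^2$, which proves subadditivity. The upper bound on $R_w(X+\xi)$ follows from $R_w(\xi)\le\mathbb E|\xi|$. The lower bound follows by conditioning on $\xi$.

Part (c) follows by dominated convergence, since $h_w(x)\le|x|$ and $h_w(x)$ decreases to zero as $w\to\infty$. For (d), the function $h_w-h_{2w}$ is nonnegative, and is at least $w/4$ on $\{|x|\ge w\}$. Using the same $c$ as a trial value in $R_{2w}(X)$ gives the first inequality. The second follows from $h_w(x)\ge x-w/2$. ∎

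**Lemma 17** (Kolmogorov–Rogozin inequality [23]). There is a universal constant $C$ with the following property. Let $Y_1,\dots,Y_m$ be i.i.d., and suppose that every closed interval of length $w$ contains $Y_1$ with probability at most $1-\eta$. Then every closed interval of length $w$ contains $Y_1+\dots+Y_m$ with probability at most $C/\sqrt{m\eta}$.

**Lemma 18** (Stable limits [24, Ch. XVII], [25, Ch. 2], [26, Ch. VIII]). Let $Y_1,Y_2,\dots$ be i.i.d. and nonnegative, with $\Pr\{Y_1>y\}\sim cy^{-1/\theta}$ for some $c>0$ and $1/2<\theta<1$. Then $m^{-\theta}\sum_{i\le m}(Y_i-\mathbb EY_i)$ converges in distribution to a centered stable variable $\zeta$ of index $1/\theta$, totally skewed to the right. The density of $\zeta$ is positive on $\mathbb R$, and $\Pr\{\zeta>0\}=1-\theta$.
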